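\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\esup}{\operatorname*{ess\,sup}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ola}{\mathrm{ola}}

\begin{document}
\title{Short Proofs for Finite-Horizon Monotone Multiple Stopping\\
and the Multiple-Selection Odds Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ano proved that the recursive one-step look-ahead rule is optimal in a
finite-horizon, discrete-time multiple-stopping problem with additive rewards,
provided that the problem is monotone at every exercise level.
We prove this theorem from the definitions, using a pathwise inequality and a
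telescoping sum. The only probabilistic tool is the tower property, and the
rewards need only be integrable. The proof gives the exact loss of every other
rule, and a small change yields the optimal rule without monotonicity.
We also give a short proof of the Matsui--Ano lower bound for selecting the last
success of independent Bernoulli trials with several selections, valid when the
probability of no success is small enough, and of its asymptotic attainment in
the secretary problem. Both follow by comparing a concave function with its
tangent lines.
\end{abstract}

\medskip
\noindent{\itshape Keywords:} multiple stopping; monotone case; one-step
look-ahead; odds problem; secretary problem.

\smallskip
\noindent{\itshape 2020 Mathematics Subject Classification:} 60G40; 62L15.

\section{Introduction}
The one-step look-ahead rule stops as soon as the present reward is at least the
expected reward one period later. If this inequality, once true, remains true,
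the problem is called monotone, and on a finite horizon the rule is then optimal.
This result goes back to Chow and Robbins; see Chow, Robbins and
Siegmund~\cite{crs}. Problems with several stops were studied by
Haggstrom~\cite{haggstrom}, and their reduction to nested single-stopping problems
is treated in great generality by Kobylanski, Quenez and
Rouy-Mironescu~\cite{kqr}.

Ano~\cite{ano} recently developed the monotone theory for the finite-horizon problem
\[
  \sup_{\vec\tau}E\Bigl[\,\sum_{i=1}^m X_{\tau^{[i]}}\Bigr],
\]
in which at most $m$ rights are exercised at distinct times. The main theorem
\cite[Theorem~2.4]{ano} states that the recursive one-step look-ahead vector is
optimal if the problem is monotone at every level; it is also the basis of the
companion paper~\cite{anobest}. Its proof draws on Snell-envelope theory, an
$\mathcal L^p$ estimate for the augmented rewards, the single-stopping monotone
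theorem, and a verification argument for vectors of stopping times by optional
sampling and stopped martingales.

Our first purpose is to prove the theorem without these ingredients
(Theorem~\ref{th:monotone}). At each level we replace the reward by the sum of all
remaining look-ahead differences. In the monotone case the look-ahead time
maximizes this sum on almost every path, and the maxima cancel between consecutive
levels. For one stop, this is the Doob-decomposition argument presented by
Christensen and Irle~\cite{ci}. Pathwise bounds also underlie the duality of
Rogers~\cite{rogers} and its multiple-stopping versions by
Schoenmakers~\cite{schoenmakers} and Bender, Schoenmakers and Zhang~\cite{bsz},
where the sharp bounds come from decomposing Snell envelopes. Here the bound is
written directly in terms of the look-ahead differences, so that even the dynamic
programming equation is not needed. The look-ahead recursion, the deterministic
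criterion for monotonicity and the general optimality theorem of~\cite{ano} then
take a few lines each (Corollary~\ref{cor:recursion} and Theorem~\ref{th:general}).

Section~\ref{sec:odds} concerns the principal application in~\cite{ano}, the odds
problem of Bruss~\cite{bruss2000} for independent trials, with $m$ selections.
Matsui and Ano~\cite{ma} found constants $C_1<C_2<\cdots$ such that the optimal
winning probability is at least $\sum_{k\le m}e^{-C_k}$ whenever the probability of
no success is less than $e^{-C_m}$. They also showed that the secretary problem
attains this bound in the limit, with threshold ratios $e^{-C_k}$. Their proof
classifies winning patterns and subdivides the trials indefinitely. The proof
in~\cite{ano} solves a Poisson stopping problem, couples it with the trials, and
obtains the secretary value from a limit theorem for Markov-dependent trials.
We replace these steps by one backward induction, which bounds the winning
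probability from both sides for every horizon (Lemma~\ref{lem:comparison}).
The random-horizon, Markov-dependent and Bayesian models of~\cite{ano} are not
considered here.

\section{Optimal Multiple Stopping}\label{sec:stopping}
\subsection{Multiple stopping}
Fix a finite horizon $N$, an integer $m\ge1$ and a filtration $(\F_n)_{n=0}^N$,
and write $E_n=E[\,\cdot\mid\F_n]$. The rewards $X_0,\ldots,X_N$ are adapted and
integrable. This includes the setting of~\cite{ano}, where they are nonnegative,
their maximum is in $\mathcal L^p$ for some $p>1$, and $\F_0$ is trivial.
Relations between random variables hold almost surely, and $a^\pm=\max\{\pm a,0\}$.

Unused rights are sent to the time $\partial=N+1$, at which all processes in this
section are set to zero. Put $\F_\partial=\F_N$, $s(n)=\min\{n+1,\partial\}$ and
$\min\emptyset=\partial$. Let $\T_n$ consist of the stopping times with values in
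$\{n,\ldots,\partial\}$. A vector $\vec\tau=(\tau^{[m]},\ldots,\tau^{[1]})$ of
elements of $\T_0$ is \emph{admissible} if
\[
  \tau^{[i]}\ge s(\tau^{[i+1]}),\qquad i=1,\ldots,m,
\]
where $s(\tau^{[m+1]})$ always means $0$. It is \emph{optimal} if it maximizes
$E[\sum_iX_{\tau^{[i]}}]$ among admissible vectors.

Starting from $V^{[0]}\equiv0$, define the augmented reward and the value at level
$i\ge1$ by
\begin{equation}\label{eq:def}
  X_n^{[i]}=X_n+E_nV_{s(n)}^{[i-1]},\qquad
  V_n^{[i]}=\esup_{\tau\in\T_n}E_nX_\tau^{[i]}.
\end{equation}
These are integrable by induction on $i$, because
$0\le V_n^{[i]}\le E_n\sum_{j=0}^N|X_j^{[i]}|$.

We use the tower property in the following form. If $(Y_t)$ is integrable, but not
necessarily adapted, and $Z_t=E_tY_t$ for every $t$, then
\begin{equation}\label{eq:tower}
  E_nZ_\tau=E_nY_\tau,\qquad\tau\in\T_n.
\end{equation}
Indeed, $E_n[\mathbf1_{\{\tau=t\}}Z_t]=E_n[\mathbf1_{\{\tau=t\}}Y_t]$ for each
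$t\ge n$, and we sum over $t$.

\subsection{Monotone multiple stopping}
The look-ahead differences are
\[
  G_n^{[i]}=X_n^{[i]}-E_nX_{n+1}^{[i]},\qquad 0\le n\le N.
\]
The problem is \emph{monotone at level $i$} if
$\{G_n^{[i]}\ge0\}\subset\{G_{n+1}^{[i]}\ge0\}$ for all $n<N$. Put
\[
  \theta_i(n)=\min\{t:\ n\le t\le N,\ G_t^{[i]}\ge0\},\qquad
  \tau_\ola^{[i]}=\theta_i\bigl(s(\tau_\ola^{[i+1]})\bigr),\quad i=m,\ldots,1.
\]
These successive entrance times form an admissible vector $\vec\tau_\ola$, the
\emph{one-step look-ahead vector}.

\begin{theorem}[cf.\ Ano {\cite[Theorem~2.4]{ano}}]\label{th:monotone}
Let $X_0,\ldots,X_N$ be adapted and integrable. If the problem is monotone at
levels $1,\ldots,m$, then $\vec\tau_\ola$ is optimal, and its expected reward is
\[
  E[V_0^{[m]}]=E\Bigl[\,\sum_{j=0}^N(G_j^{[m]})^+\Bigr].
\]
\end{theorem}

\begin{proof}
\textit{Step 1.} Put $S^{[0]}\equiv0$ and, for $1\le i\le m$,
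\[
  Y_n^{[i]}=\sum_{j=n}^NG_j^{[i]},\qquad S_n^{[i]}=\sum_{j=n}^N(G_j^{[i]})^+.
\]
Then, for $0\le n\le t\le\partial$,
\begin{equation}\label{eq:key}
  E_nY_n^{[i]}=X_n^{[i]},\qquad
  Y_t^{[i]}\le S_n^{[i]},\qquad
  Y_{\theta_i(n)}^{[i]}=S_n^{[i]}.
\end{equation}
The first relation holds because the sum telescopes under $E_n$, and the second is
clear term by term. The third holds because $G_j^{[i]}$ is negative for
$n\le j<\theta_i(n)$ and, by monotonicity, nonnegative for $j\ge\theta_i(n)$.

\textit{Step 2.} By \eqref{eq:tower} and \eqref{eq:key}, every $\tau\in\T_n$
satisfies $E_nX_\tau^{[i]}=E_nY_\tau^{[i]}\le E_nS_n^{[i]}$, with equality for
$\tau=\theta_i(n)$. Therefore \eqref{eq:def} gives
\begin{equation}\label{eq:value}
  V_n^{[i]}=E_nS_n^{[i]},\qquad\text{and hence}\qquad
  X_n=E_n\bigl[Y_n^{[i]}-S_{s(n)}^{[i-1]}\bigr].
\end{equation}
Let $\vec\tau$ be admissible. Evaluate the last identity at $\tau^{[i]}$ by means
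of \eqref{eq:tower}, sum over $i$, and shift the index in the terms containing $S$:
\begin{equation}\label{eq:loss}
  E\Bigl[\,\sum_{i=1}^mX_{\tau^{[i]}}\Bigr]
  =E[S_0^{[m]}]
   -\sum_{i=1}^mE\bigl[S_{s(\tau^{[i+1]})}^{[i]}-Y_{\tau^{[i]}}^{[i]}\bigr].
\end{equation}
By \eqref{eq:key}, each term of the last sum is nonnegative, and each vanishes for
$\vec\tau=\vec\tau_\ola$.
\end{proof}

\begin{remark}
Written out, \eqref{eq:loss} says that an admissible vector falls short of the
optimum by exactly
\[
  \sum_{i=1}^mE\Bigl[\,\sum_{s(\tau^{[i+1]})\le j<\tau^{[i]}}(G_j^{[i]})^+
  +\sum_{\tau^{[i]}\le j\le N}(G_j^{[i]})^-\Bigr].
\]
The two inner sums are the costs of stopping too late and too early. Under the
hypotheses of the theorem, the optimal vectors are precisely those for which all
these sums vanish.
\end{remark}

Formula \eqref{eq:value} also gives the two tools for checking monotonicity in
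\cite[Corollary~2.1 and Proposition~2.5]{ano}.

\begin{corollary}\label{cor:recursion}
If the problem is monotone at level $i$, then
\begin{equation}\label{eq:G}
  G_n^{[i+1]}=G_n^{[1]}+E_n\bigl[(G_{n+1}^{[i]})^+\bigr],\qquad0\le n\le N.
\end{equation}
If it is monotone at level $1$ and every $G_n^{[1]}$ is deterministic, then it is
monotone at all levels.
\end{corollary}

\begin{proof}
The identity $V_n^{[i]}=E_nS_n^{[i]}$ used monotonicity at level $i$ only. It gives
$X_n^{[i+1]}=X_n+E_nS_{s(n)}^{[i]}$, and taking look-ahead differences proves
\eqref{eq:G}.

Suppose that levels $1,\ldots,i$ are monotone with deterministic differences.
By \eqref{eq:G}, $G^{[i+1]}$ is deterministic and $G^{[2]}\ge G^{[1]}$. Since the
recursion preserves order, $G^{[i+1]}\ge G^{[i]}\ge G^{[1]}$. If $n<N$ and
$G_n^{[i+1]}\ge0$, then either $G_{n+1}^{[i]}>0$, or $G_n^{[1]}\ge0$ and so
$G_{n+1}^{[1]}\ge0$. In both cases $G_{n+1}^{[i+1]}\ge0$.
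\end{proof}

\subsection{The general case}
Step~2 above used nothing about $Y$, $S$ and the stopping times $\theta_i(n)$ beyond
integrability and \eqref{eq:key}. A different choice of these objects gives the
classical dynamic programming solution, which is needed in
Section~\ref{sec:odds}.

\begin{theorem}[cf.\ Ano {\cite[Theorem~2.2]{ano}}]\label{th:general}
Let $X_0,\ldots,X_N$ be adapted and integrable. The vector $\vec\tau_*$ given by
\[
  \tau_*^{[i]}=\min\{n:\ s(\tau_*^{[i+1]})\le n\le N,\ V_n^{[i]}=X_n^{[i]}\},
  \qquad i=m,\ldots,1,
\]
is optimal, with expected reward $E[V_0^{[m]}]$, and
\begin{equation}\label{eq:bellman}
  V_n^{[i]}=\max\{X_n^{[i]},E_nV_{n+1}^{[i]}\},\qquad0\le n\le N.
\end{equation}
If the problem is monotone at levels $1,\ldots,m$, then $\vec\tau_*=\vec\tau_\ola$.
\end{theorem}

\begin{proof}
At each level $i$, define backwards from $n=N$
\[
  D_n^{[i]}=X_n^{[i]}-E_nS_{n+1}^{[i]},\qquad
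  Y_n^{[i]}=D_n^{[i]}+S_{n+1}^{[i]},\qquad
  S_n^{[i]}=(D_n^{[i]})^++S_{n+1}^{[i]},
\]
and define $\theta_i$ with $D$ in place of $G$. Then $E_nY_n^{[i]}=X_n^{[i]}$, and
$Y_t^{[i]}\le S_t^{[i]}\le S_n^{[i]}$ for $t\ge n$, with equalities at
$t=\theta_i(n)$. Thus \eqref{eq:key} holds. By Step~2, $V_n^{[i]}=E_nS_n^{[i]}$,
which gives \eqref{eq:bellman}, and the vector built from the $\theta_i$ is optimal
with the stated reward. That vector is $\vec\tau_*$, since
$V_n^{[i]}-X_n^{[i]}=(D_n^{[i]})^-$.

In the monotone case the original choice of $Y$ and $S$ gives
$V_n^{[i]}-X_n^{[i]}=E_n\sum_{j\ge n}(G_j^{[i]})^-$. This vanishes exactly on
$\{G_n^{[i]}\ge0\}$, which proves the last assertion.
\end{proof}

\section{Application: The Last-Success Problem}\label{sec:odds}
\subsection{The odds problem with multiple selections}
Independent indicators $I_1,\ldots,I_N$ are observed in order, with known success
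probabilities $p_n=1-q_n\in[0,1]$. We may select up to $m$ trials, and we win if the
last success is among them. Let $P_N^{[m]}(\mathrm{win})$ be the optimal winning
probability. Put
\[
  x_n=\prod_{j=n+1}^Nq_j\quad(0\le n\le N),\qquad
  \varepsilon=\max_{1\le n\le N}(x_n-x_{n-1}).
\]
Here $x_n-x_{n-1}=p_nx_n$ is the probability that the last success occurs at $n$.

Take the natural filtration, $X_0=0$ and $X_n=I_nx_n$. Then $X_n$ is the conditional
probability that $n$ is the last success. By \eqref{eq:tower}, the expected reward
of an admissible vector is its winning probability. Put
$W_n^{[k]}=E_nV_{n+1}^{[k]}$, so that $W_N^{[k]}=W_n^{[0]}=0$. Induction on $k$ in
\eqref{eq:def} gives $W_n^{[k-1]}\le W_n^{[k]}$. By \eqref{eq:bellman},
independence and backward induction, these values are deterministic and satisfy
\begin{equation}\label{eq:W}
  W_{n-1}^{[k]}=T_n(W_n^{[k]},W_n^{[k-1]}),\qquad
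  T_n(a,b):=q_na+p_n\max\{a,x_n+b\}.
\end{equation}
By Theorem~\ref{th:general}, $P_N^{[m]}(\mathrm{win})=W_0^{[m]}$.

With $k$ rights left, the maximum in \eqref{eq:W} is attained by selecting a success
at time $n$ exactly when
\[
  d_n^{[k]}:=x_n+W_n^{[k-1]}-W_n^{[k]}\ge0.
\]
Put $d_n^{[0]}=0$. Since $d_n^{[k-1]}\le x_n$, equation \eqref{eq:W} gives
\begin{equation}\label{eq:d}
  d_n^{[k]}-d_{n-1}^{[k]}
  =p_n\bigl\{x_n-(d_n^{[k-1]})^++(d_n^{[k]})^+\bigr\}\ge0.
\end{equation}
It is therefore optimal, with $k$ rights left, to select the next success at or
after the threshold
\[
  i_*^{[k]}=\min\{n\ge1:\ d_n^{[k]}\ge0\},
\]
which is at most $N$ because $d_N^{[k]}=1$. This is the rule of Ano, Kakinuma and
Miyoshi~\cite{akm}; see Remark~\ref{rem:H}.

Following~\cite{ma}, let $\Xi_k$ consist of the vectors $(b_k,\ldots,b_1)$ of
nonnegative integers such that, for some $j\in\{1,\ldots,k\}$,
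\[
  b_k+\cdots+b_\ell<k-\ell+1\quad(j<\ell\le k),\qquad
  b_k+\cdots+b_j=k-j+1,\qquad b_\ell=0\quad(\ell<j).
\]
The next theorem is the result of Matsui and Ano, stated as Theorem~3.2
in~\cite{ano}, with explicit error bounds added. For $m=1$ the lower bound is the
constant $e^{-1}$ of Bruss~\cite{bruss2003}.

\begin{theorem}[cf.\ Matsui and Ano~\cite{ma}]\label{th:odds}
The system
\begin{equation}\label{eq:system}
  \sum_{b\in\Xi_k}\prod_{\ell=1}^k\frac{\lambda_\ell^{b_\ell}}{b_\ell!}=1,
  \qquad k\ge1,
\end{equation}
has exactly one solution, and all its terms are positive. The sums
$C_k=\lambda_1+\cdots+\lambda_k$ begin with $1$, $3/2$, $47/24$.
For independent trials with $\prod_{n=1}^Nq_n\le e^{-C_m}$,
\begin{equation}\label{eq:bound}
  0\le P_N^{[m]}(\mathrm{win})-\sum_{k=1}^me^{-C_k}\le m\varepsilon.
\end{equation}
In the secretary problem, $p_n=1/n$, the bound \eqref{eq:bound} holds with
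$\varepsilon=1/N$, and
\begin{equation}\label{eq:threshold}
  \bigl|i_*^{[k]}-Ne^{-C_k}\bigr|\le k+1,\qquad k\ge1.
\end{equation}
In that problem, therefore, $P_N^{[m]}(\mathrm{win})\to\sum_{k\le m}e^{-C_k}$ and
$i_*^{[k]}/N\to e^{-C_k}$ as $N\to\infty$ with $m$ and $k$ fixed.
\end{theorem}

\subsection{A tangent-line proof of Theorem~\ref{th:odds}}
Define functions on $[0,\infty)$ by
\[
  f_0\equiv1,\qquad f_k(t)=\min\Bigl\{1,\int_0^tf_{k-1}(u)\,du\Bigr\}.
\]
By induction, each $f_k$ is continuous, nondecreasing and eventually equal to $1$,
and $0\le f_k\le f_{k-1}$. We now \emph{define} $C_k$ as the first point at which
$f_k=1$, and put $\lambda_k=C_k-C_{k-1}$. The first lemma shows that this agrees
with the notation of the theorem. Its expansion is a condensed form of the one
in~\cite[Lemma~3.3]{ano}.

\begin{lemma}\label{lem:constants}
The numbers $\lambda_k$ are positive and form the only solution of
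\eqref{eq:system}.
\end{lemma}

\begin{proof}
We have $C_0=0$ and $C_1=1$. For $k\ge1$ and $0<t<1$, $f_k(t)=t^k/k!<f_{k-1}(t)$.
Hence $\int_0^{C_k}f_k<\int_0^{C_k}f_{k-1}=1$, and so $C_{k+1}>C_k$.

On $[C_{j-1},C_j]$ we have $f_{j-1}=1$ and $f_r'=f_{r-1}$ for all $r\ge j$.
Taylor's formula for polynomials gives
\[
  f_r(C_j)=\sum_{b=0}^{r-j+1}\frac{\lambda_j^b}{b!}\,f_{r-b}(C_{j-1}),
  \qquad r\ge j\ge1.
\]
Expand $1=f_k(C_k)$ by this formula for $j=k,k-1,\ldots$, calling the summation
index $b_j$. After step $j$, a term carries the factor $f_r(C_{j-1})$ with
$r=k-(b_k+\cdots+b_j)\ge j-1$. If $r=j-1$, that is, $b_k+\cdots+b_j=k-j+1$, the
factor is $1$ and the term is finished. Otherwise we expand it again, unless $j=1$,
in which case the factor is $f_r(0)=0$. The finished terms are exactly those indexed
by $\Xi_k$, which proves \eqref{eq:system}.

The only vector of $\Xi_k$ with $b_k>0$ is $(1,0,\ldots,0)$. Thus the $k$th equation
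determines $\lambda_k$ from $\lambda_1,\ldots,\lambda_{k-1}$.
\end{proof}

Next we change to the variable $x=e^{-t}$. Put $c_k=e^{-C_k}$ and, on $[0,1]$,
\[
  \varphi_k(x)=f_k(-\log x),\qquad v_k(x)=\int_x^1\{1-\varphi_k(y)\}\,dy,
\]
with $\varphi_k(0)=1$. The function $\varphi_k$ is continuous and nonincreasing,
and equals $1$ on $[0,c_k]$. In particular, $v_k$ is concave and $v_0\equiv0$.

\begin{lemma}\label{lem:identity}
For $k\ge1$, the function $g_k(x)=x+v_{k-1}(x)-v_k(x)$ satisfies $g_k'\ge1$ and
\[
  g_k(x)=\begin{cases}
    x-c_k,&0\le x\le c_k,\\
    x\{1-\varphi_k(x)\},&c_k\le x\le1.
  \end{cases}
\]
Consequently $g_k(x)^+=x\{1-\varphi_k(x)\}$ on $[0,1]$.
\end{lemma}

\begin{proof}
We have $g_k'=1+\varphi_{k-1}-\varphi_k\ge1$. On $(c_k,1)$, where
$x\varphi_k'=-\varphi_{k-1}$, this is also the derivative of $x(1-\varphi_k)$, and
both functions equal $1$ at $x=1$. This proves the second case and shows that
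$g_k(c_k)=0$. On $[0,c_k]$ we have $\varphi_{k-1}=\varphi_k=1$, so $g_k'=1$.
\end{proof}

By this lemma, one step of \eqref{eq:W} applied to the functions $v_k$ follows the
tangent of $v_k$ from $x_n$ to $x_{n-1}$. The tangent lies above the graph, and the
gaps add up to at most $\varepsilon$ at each level.

\begin{lemma}\label{lem:comparison}
For all $p_1,\ldots,p_N\in[0,1]$, $k\ge0$ and $0\le n\le N$,
\[
  0\le W_n^{[k]}-v_k(x_n)\le\varepsilon\sum_{j=1}^k\varphi_j(x_n)\le k\varepsilon.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $k=0$ or $n=N$. Assume it at time $n\ge1$ for all levels,
and let $k\ge1$. By Lemma~\ref{lem:identity} and $p_nx_n=x_n-x_{n-1}$,
\begin{align*}
  T_n\bigl(v_k(x_n),v_{k-1}(x_n)\bigr)
  &=v_k(x_n)+p_n\,g_k(x_n)^+\\
  &=v_k(x_n)+(x_n-x_{n-1})\{1-\varphi_k(x_n)\}=v_k(x_{n-1})+\delta,
\end{align*}
where, since $\varphi_k$ is nonincreasing,
\[
  0\le\delta=\int_{x_{n-1}}^{x_n}\{\varphi_k(y)-\varphi_k(x_n)\}\,dy
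  \le\varepsilon\{\varphi_k(x_{n-1})-\varphi_k(x_n)\}.
\]
Replacing the arguments of $T_n$ by $W_n^{[k]}$ and $W_n^{[k-1]}$ increases each of
them by an amount in $[0,B]$, where $B=\varepsilon\sum_{j=1}^k\varphi_j(x_n)$.
By its form in \eqref{eq:W}, $T_n$ then also increases by an amount in $[0,B]$.
Hence
\[
  0\le W_{n-1}^{[k]}-v_k(x_{n-1})\le B+\delta
  \le\varepsilon\sum_{j=1}^k\varphi_j(x_{n-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:odds}]
Lemma~\ref{lem:constants} proves the assertion about \eqref{eq:system}, whose first
three equations give $\lambda_1=1$, $\lambda_2=1/2$ and $\lambda_3=11/24$.
If $x_0=\prod_nq_n\le c_m$, then $v_k(x_0)-v_{k-1}(x_0)=c_k$ for $1\le k\le m$, by
Lemma~\ref{lem:identity}. Thus $v_m(x_0)=c_1+\cdots+c_m$, and \eqref{eq:bound} is
Lemma~\ref{lem:comparison} at $n=0$.

In the secretary problem $x_n=n/N$, so $x_0=0$ and $\varepsilon=1/N$.
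Lemma~\ref{lem:comparison} gives $|d_n^{[k]}-g_k(n/N)|\le k/N$. Since $g_k(c_k)=0$
and $g_k'\ge1$, we have $d_n^{[k]}<0$ for $n<Nc_k-k$ and $d_n^{[k]}\ge0$ for
$Nc_k+k\le n\le N$. Together with $i_*^{[k]}\le N$, this proves
\eqref{eq:threshold}.
\end{proof}

\begin{remark}\label{rem:H}
Suppose that $p_j<1$ for $j\ge2$, and put $r_j=p_j/q_j$. In
\cite[Theorem~3.1]{ano}, following~\cite{akm}, the $k$th threshold is the first
$n\ge1$ with $H_n^{[k]}\le1$. The recursion given there can be written as
\[
  H^{[0]}\equiv1,\qquad H_n^{[k]}=\sum_{j=n+1}^Nr_j\min\{1,H_j^{[k-1]}\}.
\]
These thresholds are the same as ours. Indeed, assume that
$(d_n^{[k-1]})^+=x_n(1-H_n^{[k-1]})^+$ for $n\ge1$, as holds for $k=1$. Whenever
$n\ge2$ and $d_n^{[k]}\ge0$, equation \eqref{eq:d} becomes
\[
  \frac{d_{n-1}^{[k]}}{x_{n-1}}=\frac{d_n^{[k]}}{x_n}-r_n\min\{1,H_n^{[k-1]}\}.
\]
Hence $d_n^{[k]}=x_n(1-H_n^{[k]})$ for $n\ge\max\{1,i_*^{[k]}-1\}$. As $H^{[k]}$ is
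nonincreasing, $H_n^{[k]}\le1$ holds exactly when $n\ge i_*^{[k]}$, and the
assumption passes to the next level.
\end{remark}

\begin{remark}
The comparison functions are not new. The function $v_k(e^{-t})$ is the Poisson
value of~\cite{ano}, and $f_k=\min\{1,\Delta^{[k]}\}$ in the notation of that paper.
The functions $1-\varphi_k$ also solve the dual of the continuous linear program by
which Chan and Chen~\cite{cc} treated the multiple-choice secretary problem of
Gilbert and Mosteller~\cite{gm}. Neither interpretation is used above. The saving
comes from Lemma~\ref{lem:comparison}, which compares these functions directly with
an arbitrary finite sequence of independent trials.
For the secretary problem with fixed $m$, Grau Ribas and S\'anchez
Gal\'an~\cite{gs} start from the Matsui--Ano theorem and derive expansions that are
sharper than \eqref{eq:bound} and \eqref{eq:threshold} as $N\to\infty$. The bounds
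here hold for all $m$ and $N$.
\end{remark}

\end{document}
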